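# Sampling Colorings by Cooled Flip Dynamics: Bounds Uniform in the Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the time needed to generate a random proper $k$-coloring of an $n$-vertex graph whose maximum degree $\Delta$ may grow with $n$. For every graph and every $k\ge\Delta+1$, a version of Vigoda's flip dynamics, started from the empty coloring and slowly cooled, returns a nearly uniform coloring in $O\big(n^{3/2}\frac{k}{k-\Delta}\log n\big)$ steps, with an absolute constant. Earlier bounds that are polynomial in $\Delta$ near this threshold are quadratic in $n$. For $k\ge\Delta+2$ we also show that the Glauber dynamics has relaxation time $n\big(\frac{k}{k-\Delta}\log n\big)^{O(1)}$.

## 1 Introduction

Let $G=(V,E)$ be a graph with $n$ vertices and maximum degree $\Delta\ge1$, and let $C=\{1,\dots,k\}$. A map $\sigma:V\to C$ is a *proper $k$-coloring* if the two ends of every edge receive different colors. We want to draw such a coloring uniformly at random. In the language of Statistical Physics, this means sampling a ground state of the anti-ferromagnetic Potts model.

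The usual method is to simulate a Markov chain. The *Glauber dynamics* picks a random vertex and gives it a random color among those missing from its neighborhood. Jerrum [7] showed that it converges quickly when $k>2\Delta$. Vigoda [14] introduced the *flip dynamics*, which exchanges two colors on a connected cluster, and proved that it mixes in $O(nk\log n)$ steps when $k>\frac{11}{6}\Delta$. His constant is absolute, so the bound is useful however large the degree is.

The ratio $11/6$ was lowered by Chen, Delcourt, Moitra, Perarnau and Postle [4], Carlson and Vigoda [3], Li and Oveis Gharan [10], and Yang [15]. It cannot go below $1$: for even $k<\Delta$ the problem is intractable unless NP = RP [5]. Two recent papers reach this limit.

Boban et al. [2] proved that the Glauber dynamics mixes in $C_\delta\, n\log n$ steps when $k\ge(1+\delta)\Delta$ and $\Delta\ge\Delta_0(\delta)$. Their constants grow quickly as $\delta\to0$. Already the bound on the relaxation time is exponential in $1/\delta^2$.

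Mizgerd [12] proved that for all $k\ge\Delta+2$ the Glauber dynamics has relaxation time $n\Delta^{O(1)}$ and mixing time $n^2\Delta^{O(1)}$. (He reports an independent proof of polynomial mixing by Shi and Shao.) His bound for an auxiliary chain implies that a flip dynamics mixes in $O\big(n^2\frac{k}{k-\Delta}\log k\big)$ steps.

Thus the number of colors is essentially settled, but the running time is not. When $k/\Delta$ is close to $1$, the known bounds with polynomial dependence on the degree are quadratic in $n$. Our main result saves a factor of about $\sqrt n$. It concerns the *cooled flip dynamics* of section 3, in which vertices may be left blank and the weight of a blank is slowly lowered to zero.

**Theorem 1** *Let $k\ge\Delta+1$ and $0<\epsilon<1/2$. On every graph, the cooled flip dynamics returns a proper $k$-coloring within variation distance $\epsilon$ of uniform after*

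$$O\Big(n^{3/2}\,\frac{k}{k-\Delta}\,\log\frac n\epsilon\Big)$$

*steps. The implied constant is absolute.*

In particular, Vigoda's count of $O(nk\log n)$ steps is achieved on every graph as soon as $k\ge\Delta+\sqrt n$. Theorem 1 is about a time-varying chain with a prescribed start, and it is not a worst-case mixing time. It does not improve on [2] when $k/\Delta$ is a fixed constant larger than $1$.

Our second result is about the standard chains. Mizgerd [12] constructed graphs on which the Glauber dynamics has relaxation time $\Omega\big(n\frac{k}{k-\Delta}\big)$. We show that, up to logarithms, his upper bound can also be made polynomial in this ratio rather than in $\Delta$.

**Theorem 2** *There is an absolute constant $C_1$ such that, for every graph and every $k\ge\Delta+2$, the Glauber dynamics and the flip dynamics of [14] both have inverse spectral gap at most*

$$n\Big(\frac{k}{k-\Delta}\,\ln 3n\Big)^{C_1}.$$

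For example, if $\Delta=\sqrt n$ and $k=\Delta+\Delta/\log n$, the relaxation time is $n(\log n)^{O(1)}$, where the earlier bound was $n^{O(1)}$.

Both proofs rely on results of Mizgerd, which we state in section 2. Cooling in about $\sqrt n$ stages, with step sizes set by a variance, follows Lovász and Vempala [11] and Štefankovič, Vempala and Vigoda [13]. Annealing through configurations with defects is familiar from the permanent algorithm [8]. What we add is a spectral gap along the whole cooling path (Lemma 5), and a reduction to a small random set of colors (section 5).

## 2 Background

Throughout we write

$$s=k-\Delta,\qquad r=k/s.$$

Note that $1\le r\le\Delta+1\le n$.

Let $P$ be a reversible chain with stationary distribution $\pi$. Its *spectral gap* is the largest $\gamma$ such that $\gamma\operatorname{Var}_\pi f\le\langle f,(I-P)f\rangle_\pi$ for all $f$. Call a distribution $\nu$ *warm* for $\pi$ if $\sum_\sigma\nu(\sigma)^2/\pi(\sigma)\le e$. This holds in particular if $\nu\le e\pi$ pointwise. If $P$ has no negative eigenvalue and $\nu$ is warm, then the Cauchy–Schwarz inequality gives

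$$d_{TV}(\nu P^t,\pi)\le\tfrac12\sqrt{e-1}\,(1-\gamma)^t\le e^{-\gamma t}.\tag{1}$$

We next recall the operators of [12]. Consider a graph in which some vertices may be *marked*, a proper coloring $\sigma$, and a pair of colors $\alpha$. An *$\alpha$-cluster* is a component of the subgraph induced by the vertices with colors in $\alpha$. To *flip* a cluster $T$ is to exchange the two colors on it, and we denote the result by $\sigma^T$. The colorings obtained from $\sigma$ by flipping any set of $\alpha$-clusters form a Boolean cube, the *$\alpha$-cube* of $\sigma$.

On this cube a function has a Fourier expansion $f=\sum_A\hat f(A)\chi_A$, where $A$ ranges over sets of $\alpha$-clusters. Call a cluster *eligible* if it is a tree with no marked vertex. If $A$ contains an eligible cluster, let $T_A$ be the smallest one, breaking ties by a fixed order on vertex sets. Define

$$L_\alpha\chi_A=\chi_A/|T_A|,$$

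and let $L_\alpha\chi_A=0$ if $A$ contains no eligible cluster. For a weight $w(T)$, which may depend on the cube, put

$$[w]_\alpha=\sum_A w(T_A)\,\frac{\hat f(A)^2}{|T_A|^2},$$

where the sum is over those $A$ for which $T_A$ is defined. We regard $[w]_\alpha$ as a function of $\sigma$ that is constant on each cube. By Parseval's identity, the averages of $(L_\alpha f)^2$ and $fL_\alpha f$ over a cube are $[1]_\alpha$ and $[\,|T|\,]_\alpha$.

**Theorem 3 (Mizgerd [12, Lemma 2.2])** *Let $H$ be a three-colorable graph with any set of marked vertices, and let $f$ be a real function on its proper three-colorings. Write $|\partial T|$ for the number of edges of $H$ leaving $T$. Then*

$$\sum_\sigma\sum_{\alpha\ne\beta}L_\alpha f(\sigma)\,L_\beta f(\sigma)\ \ge\ \frac12\sum_\sigma\sum_\alpha\big[\,|T|-|\partial T|\,\big]_\alpha ,$$

*where the left side counts both orders of the color pairs $\alpha,\beta$.*

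In [12] the diagonal terms $\sum_\sigma\sum_\alpha[1]_\alpha$ are included on both sides. We need the next theorem only in section 5. Let $\operatorname{Var}_v$ denote variance conditional on the colors of all vertices other than $v$.

**Theorem 4 (Mizgerd [12, Theorem 1.2])** *There is an absolute constant $C_0$ with the following property. If a graph has maximum degree at most $D$, where $D\ge1$, and $q\ge D+2$, then the uniform distribution on its proper $q$-colorings satisfies*

$$\operatorname{Var}f\le C_0D^{C_0}\sum_v\mathrm E\operatorname{Var}_vf\qquad\text{for all }f.$$

## 3 Markov Chain

A *partial coloring* is a map $\sigma:V\to C\cup\{*\}$ in which no edge has the same color of $C$ at both ends. Vertices labeled $*$ are *blank*, and blank vertices may be adjacent. Let $N(\sigma)$ be the number of blanks. For $z>0$ define

$$\mu_z(\sigma)=\frac{z^{N(\sigma)}}{Z(z)},\qquad Z(z)=\sum_\sigma z^{N(\sigma)},$$

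and let $\mu_0$ be uniform on the proper colorings.

For a label $i\in C\cup\{*\}$, let $n_i(v)$ be the number of neighbors of $v$ with label $i$. A color $c\in C$ is *free* at $v$ if $n_c(v)=0$. Every vertex has at least $s$ free colors. Clusters, cubes and the operators $L_\alpha$ are defined as before for pairs $\alpha\subseteq C$, with no marked vertices.

The chain $P_z$ stays put with probability $1/2$. Otherwise it picks a uniformly random vertex $v$ and acts as follows.

- With probability $z/(k+z)$ it makes $v$ blank.
- With the remaining probability it picks $c\in C$ uniformly.
  - If $v$ is blank and $c$ is free at $v$, it gives $v$ the color $c$.
  - If $v$ has a color other than $c$, it finds the $\{\sigma(v),c\}$-cluster $T$ containing $v$ and flips it with probability $1/|T|^2$.

Measured in units of $1/(2n(k+z))$, a vertex is erased at rate $z$, a blank receives each free color at rate $1$, and a cluster $T$ is flipped at rate $1/|T|$. Hence $P_z$ is reversible for $\mu_z$. On proper colorings, $P_0$ is the lazy flip dynamics with parameters $p_j=1/j$ in the notation of [14].

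A step takes $O(\Delta)$ expected operations. Indeed, we may draw $u$ uniformly from $(0,1)$ and abandon the search for $T$ once it exceeds $u^{-1/2}$ vertices, a threshold whose mean is $2$.

It remains to give the schedule. Set

$$J=\lceil\log_2(nr)\rceil,\qquad w_j=\min\{1,\,2^j,\,r2^{-j}\},\qquad M_j=\big\lceil\sqrt{nw_j}\,\big\rceil,\qquad K=2+\sum_{j=1-J}^{J}M_j.$$

A *stage at $z$* consists of

$$t(z)=\Big\lceil\frac{2n(k+z)}{s+z}\,\ln\frac K\epsilon\Big\rceil$$

steps of $P_z$. The cooled flip dynamics performs the following $K$ stages.

1. Start with every vertex blank and run a stage at $z=s2^J$.
2. For $j=J,J-1,\dots,1-J$, repeat $M_j$ times: multiply $z$ by $2^{-1/M_j}$ and run a stage at the new $z$. This *block* lowers $z$ from $s2^j$ to $s2^{j-1}$.
3. Visit the remaining blanks in a fixed order and give each a uniformly random free color. Run a stage at $z=0$ and output the result.

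## 4 Analysis

In this section expectations, variances and inner products refer to $\mu_z$. For a function $f$, a vertex $v$ and a color $a$, let

$$x_{v,a}(\sigma)=\begin{cases}f(\sigma)-f(\sigma^{v\to a})&\text{if $v$ is blank and $a$ is free at $v$,}\\0&\text{otherwise,}\end{cases}$$

where $\sigma^{v\to i}$ is $\sigma$ with $v$ relabeled $i$. The rates listed in section 3 give $\langle f,(I-P_z)f\rangle=\mathcal E_z(f)/(2n(k+z))$, where

$$\mathcal E_z(f)=\frac12\,\mathrm E\sum_\alpha\sum_{\alpha\text{-clusters }T}\frac{(f(\sigma)-f(\sigma^T))^2}{|T|}+\sum_{v,a}\mathrm E\,x_{v,a}^2 .$$

The main point is that a blank of weight $z$ counts as exactly $z$ additional colors, even when $z$ is a tiny fraction.

**Lemma 5** *For $k\ge\Delta+1$, every $z\ge0$ and every $f$,*

$$(s+z)\operatorname{Var}f\ \le\ 2\sum_\alpha\langle f,L_\alpha f\rangle+\sum_{v,a}\mathrm E\,x_{v,a}^2\ \le\ \mathcal E_z(f).$$

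For $z=0$ and $k\ge\Delta+2$ this is Theorem 2.1 of [12]. We use the lemma twice, once to bound the length of a stage and once to bound the number of stages.

**Proof of Theorem 1:**

By Lemma 5, the lazy chain $P_z$ has spectral gap at least $(s+z)/(2n(k+z))$. So by (1), a stage at $z$ that begins from a warm distribution ends within $\epsilon/K$ of $\mu_z$. We check that each stage would have a warm start if the preceding stage ended exactly in equilibrium. Markov kernels do not increase variation distance, so the total error is then at most $\epsilon$.

*The first stage.* Here $z\ge nk$. The all-blank state has probability at least $(z/(z+k))^n\ge1/e$, so the start is warm.

*The last stage.* Just before the blanks are filled, $z\le s/n$. A proper coloring $\tau$ can arise only from a copy of $\tau$ with some set $R$ erased, and the filling restores $\tau$ with probability at most $s^{-|R|}$. The probability of obtaining $\tau$ is therefore at most

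$$\frac1{Z(z)}\sum_{R\subseteq V}(z/s)^{|R|}\le\frac{(1+z/s)^n}{Z(0)}\le e\,\mu_0(\tau).$$

*The intermediate stages.* Apply Lemma 5 to $f=N$. Flips do not change $N$. By detailed balance,

$$\mathcal E_z(N)=z\sum_v\mu_z(v\text{ is not blank})\le\frac{nzk}{k+z}.$$

Consequently

$$\operatorname{Var}_{\mu_z}N\le\frac{nzk}{(s+z)(k+z)}\le n\min\Big\{1,\frac zs,\frac kz\Big\}.\tag{2}$$

Let $\phi(y)=\ln Z(e^y)$, so that $\phi''(\ln z)=\operatorname{Var}_{\mu_z}N$. A stage in block $j$ passes from $z=e^y$ to $z'=e^{y-h}$, where $h=(\ln2)/M_j$. We have

$$\sum_\sigma\frac{\mu_z(\sigma)^2}{\mu_{z'}(\sigma)}=\exp\big(\phi(y+h)-2\phi(y)+\phi(y-h)\big).$$

Both $e^{y-h}$ and $e^{y+h}$ lie in $[s2^{j-1},s2^{j+1}]$. On this range (2) is at most $2nw_j$. The exponent is thus at most $2nw_jh^2\le2(\ln2)^2<1$, and $\mu_z$ is warm for $\mu_{z'}$.

Finally we count the steps. Since $r\le n$, we have $J=O(\log n)$ and $\ln(K/\epsilon)=O(\ell)$, where $\ell=\log(n/\epsilon)$. The first and last stages take $O(nr\ell)$ steps. In block $j$,

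$$\frac{k+z}{s+z}\le1+r\min\{1,2^{1-j}\}.$$

Summing geometric series gives $\sum_j\sqrt{w_j}=O(1+\log r)$ and $\sum_j\sqrt{w_j}\min\{1,2^{1-j}\}=O(1)$. Hence the blocks take a total of

$$O(n\ell)\sum_j\big(1+\sqrt{nw_j}\big)\big(1+r\min\{1,2^{1-j}\}\big)=O\big(n\ell\,(rJ+r\sqrt n)\big)=O(n^{3/2}r\ell)$$

steps. ∎

**Proof of Lemma 5:**

On each cube, $\sum_{A\ni T}\hat f(A)^2$ is the average of $\frac14(f(\sigma)-f(\sigma^T))^2$. Since $1/|T_A|\le\sum_{T\in A}1/|T|$, the second inequality follows.

For the first inequality we may assume $z>0$. The case $z=0$ follows by extending $f$ arbitrarily to partial colorings and letting $z\to0$.

Define

$$D_{v,a}f(\sigma)=\begin{cases}\frac12\big(f(\sigma)-f(\sigma^{v\to a})\big)&\text{if $v$ is blank and $a$ is free at $v$,}\\[2pt] \frac z2\big(f(\sigma)-f(\sigma^{v\to*})\big)&\text{if }\sigma(v)=a,\\[2pt] 0&\text{otherwise.}\end{cases}$$

Like $L_\alpha$, this operator is self-adjoint and positive semidefinite for $\mu_z$. It satisfies $\langle f,D_{v,a}f\rangle=\frac12\mathrm E\,x_{v,a}^2$.

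Let $L=\sum_\alpha L_\alpha+\sum_{v,a}D_{v,a}$. Erasures lead from every state to the all-blank state, so the kernel of $L$ consists of the constants. It suffices to prove

$$\|Lf\|^2\ge\frac{s+z}2\,\langle f,Lf\rangle,\tag{3}$$

since then every nonzero eigenvalue of $L$ is at least $(s+z)/2$. As in [12], we expand the square. There are five kinds of terms.

**(i) Diagonal terms.** These are

$$\|L_\alpha f\|^2=\mathrm E[1]_\alpha,\qquad\|D_{v,a}f\|^2=\frac{1+z}4\,\mathrm E\,x_{v,a}^2.$$

**(ii) Two color pairs that share one color.** Fix three colors. Condition on the set of vertices that use them and on all other labels. What remains is a uniform three-coloring of an induced subgraph, so Theorem 3 applies. Let $e_i(T)$ be the number of edges from $T$ to vertices labeled $i$. Summing over triples of colors, these terms contribute at least

$$\frac12\sum_\alpha\mathrm E\Big[\sum_{i\in C\setminus\alpha}\big(|T|-e_i(T)\big)\Big]_\alpha .$$

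**(iii) $D_{u,a}$ and $D_{v,a}$ with $u,v$ adjacent.** The product $D_{u,a}f\cdot D_{v,a}f$ vanishes unless both vertices are blank, and then it equals

$$\tfrac14x_{u,a}x_{v,a}\ge-\tfrac18\big(x_{u,a}^2+x_{v,a}^2\big).$$

Summed over ordered pairs, these terms contribute at least $-\frac14\sum_{v,a}\mathrm E\big(n_*(v)\,x_{v,a}^2\big)$.

**(iv) A color pair and one vertex.** For $\alpha=\{a,b\}$ and $v\in V$, collect the terms

$$X_{v,\alpha}=2\langle L_\alpha f,\,D_{v,a}f+D_{v,b}f\rangle+2\langle D_{v,a}f,\,D_{v,b}f\rangle .$$

Let $e(T,v)$ be the number of edges between $T$ and $v$. We prove the following claim afterwards.

**Claim 6**

$$X_{v,\alpha}\ge\frac12\,\mathrm E\big[z\mathbf 1_{v\in T}-\mathbf 1_{\sigma(v)=*}\,e(T,v)\big]_\alpha+\frac14\,\mathrm E\Big((1-n_b(v))\,x_{v,a}^2+(1-n_a(v))\,x_{v,b}^2\Big).$$

**(v) All other pairs.** These are:

- $L_\alpha$ and $L_\beta$ with $\alpha\cap\beta=\emptyset$;
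- $L_\alpha$ and $D_{v,c}$ with $c\notin\alpha$;
- $D_{u,a}$ and $D_{v,b}$ with $u\ne v$, where $a\neq b$ or $u,v$ are not adjacent.

In each case the two operators change disjoint sets of vertices, and neither affects the moves available to the other. They therefore commute. The product of commuting positive semidefinite operators is positive semidefinite, so these terms are nonnegative.

We now add the bounds. The weight inside $\frac12\mathrm E[\,\cdot\,]_\alpha$ is

$$2+(k-2)|T|+z|T|-\sum_{i\in(C\setminus\alpha)\cup\{*\}}e_i(T).$$

The last sum counts all edges leaving $T$. As $T$ is a tree, it equals $\sum_{v\in T}\deg v-2(|T|-1)$. So the weight is

$$\sum_{v\in T}(k+z-\deg v)\ge(s+z)|T|.$$

Whenever $x_{v,a}\ne0$ we have $n_a(v)=0$. Hence the coefficient of $\frac14x_{v,a}^2$ is

$$1+z-n_*(v)+\sum_{b\in C\setminus\{a\}}(1-n_b(v))=k+z-\deg v\ge s+z.$$

Since $\langle f,Lf\rangle=\sum_\alpha\mathrm E[\,|T|\,]_\alpha+\frac12\sum_{v,a}\mathrm E\,x_{v,a}^2$, this proves (3). ∎

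**Proof of Claim 6:**

States with $\sigma(v)\notin\{a,b,*\}$ contribute nothing to either side. Divide the other states into classes by fixing the set $U=\sigma^{-1}(\alpha)\setminus\{v\}$ and all labels outside $U\cup\{v\}$. The three operators in $X_{v,\alpha}$ preserve each class, so we may treat one class at a time. Up to a common factor, $\mu_z$ gives weight $z$ to the states of the class in which $v$ is blank, and weight $1$ to the others.

Suppose first that $z=1$. Form a graph $H$ from the subgraph induced on $U\cup\{v\}$ by adding a marked vertex $o$ adjacent to every vertex of $U$. Regard $a,b,*$ as three ordinary colors. The states of our class are exactly the proper three-colorings of $H$ in which $o$ has color $*$. Extend $f$ by zero to the other three-colorings. No eligible flip changes the color of $o$, so those colorings contribute nothing to the left side of Theorem 3.

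For the pair $\{a,b\}$, the operator on $H$ is $L_\alpha$. A tree cluster $T$ has one edge to $o$ for each of its vertices other than $v$. Its only other outgoing edges go to $v$, when $v$ is blank. Therefore

$$|T|-|\partial T|=\mathbf 1_{v\in T}-\mathbf 1_{\sigma(v)=*}\,e(T,v).$$

For the pair $\{a,*\}$, every vertex of $U$ with color $a$ belongs to the cluster of $o$. The only possible eligible cluster is $\{v\}$. It occurs exactly when $v$ has label $a$ or $*$ and $a$ is free at $v$. So the operator on $H$ is $D_{v,a}$, and $|T|-|\partial T|=1-n_b(v)$. Summed over the states of such a cube, $\sum_{A\ni\{v\}}\hat f(A)^2$ equals $\frac12x_{v,a}^2$, evaluated at the state of the class in which $v$ is blank. The pair $\{b,*\}$ is symmetric.

With these identifications, Theorem 3 is precisely the claim for $z=1$.

For general $z$, keep the same function $f$ on the class. We check that every term is $z$ times its value at $z=1$.

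- At a state where $v$ is blank, the operators do not depend on $z$, and the state has weight $z$. This covers the product $D_{v,a}f\cdot D_{v,b}f$, which vanishes elsewhere. It also covers the terms involving $x_{v,a}$, $x_{v,b}$ and $e(T,v)$, and the blank part of $L_\alpha f\cdot(D_{v,a}f+D_{v,b}f)$.
- At a state where $v$ is colored, the weight is $1$. The only nonzero terms are $L_\alpha f\cdot(D_{v,a}f+D_{v,b}f)$ and $[z\mathbf 1_{v\in T}]_\alpha$, and each carries one factor of $z$.

So the inequality for $z$ is the inequality for $1$ multiplied by $z$. ∎

## 5 Comparison with Glauber dynamics

We now work with proper colorings under $\mu_0$ and assume $s\ge2$. The idea is to apply Theorem 4 not to $G$, but to the subgraph induced by a few random colors. That subgraph has small degree and about the same ratio of colors to degree.

For a color pair $\alpha$, let

$$\mathcal G_\alpha=\frac12\,\mathrm E\sum_{v:\ \{v\}\text{ is an $\alpha$-cluster}}\big(f(\sigma)-f(\sigma^{\{v\}})\big)^2,\qquad\mathcal G=\sum_\alpha\mathcal G_\alpha.$$

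Then $\mathcal G=\sum_v\mathrm E(a_v\operatorname{Var}_vf)$, where $a_v\in[s,k]$ is the number of free colors at $v$. Both chains in Theorem 2 perform each legal single-vertex recoloring with probability at least $1/(nk)$. It therefore suffices to show that

$$\operatorname{Var}f\le(r\ln3n)^{O(1)}\,\frac{\mathcal G}{k}.\tag{7}$$

Set

$$B=\lceil4r+5\log_2n+20\rceil,\qquad m=\lceil2r^2B^2\ln8n\rceil.$$

Call a color $c$ *heavy* in $\sigma$ if $n_c(v)>B$ for some vertex $v$, and let $h(\sigma)$ be the number of heavy colors. The next lemma says that a function cannot concentrate on colorings with heavy colors unless its energy is large. Its proof uses the standard Lyapunov function method; see [1].

**Lemma 7** *With $\kappa=(r+1)2^{4r+4}$,*

$$\mathrm E(hf^2)\le\frac4s\,\mathcal G+2kn\kappa\,2^{-B}\,\mathrm Ef^2.$$

**Proof of Theorem 2:**

Suppose $k>3\Delta$. Jerrum's coupling [7] contracts the Hamming distance by a factor of at most $1-1/(2n)$, so the Glauber dynamics has gap at least $1/(2n)$ [9, Theorem 13.1]. This gives $\operatorname{Var}f\le2\mathcal G/s=2r\mathcal G/k$. If instead $k\le m$, then (7) follows directly from Theorem 4. So assume $m<k\le3\Delta$ and $\mathrm Ef=0$.

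For $S\subseteq C$, let $\mathcal F_S$ record the set $\sigma^{-1}(S)$ and all colors outside this set. Since $0\preceq L_\alpha\preceq I$ and $L_\alpha$ annihilates functions that are constant on $\alpha$-cubes, Lemma 5 gives

$$\operatorname{Var}f\le\frac2s\sum_\alpha\mathrm E\operatorname{Var}(f\mid\mathcal F_\alpha).\tag{8}$$

Call a set $S$ of $m$ colors *good* for $\sigma$ if the subgraph induced on $\sigma^{-1}(S)$ has maximum degree at most $m-2$. This event is determined by $\mathcal F_S$. Given $\mathcal F_S$, the coloring of that subgraph is a uniform proper $m$-coloring. For $\alpha\subseteq S$, the law of total variance and Theorem 4 yield

$$\mathrm E\big(\mathbf 1_{S\text{ good}}\operatorname{Var}(f\mid\mathcal F_\alpha)\big)\le\mathrm E\big(\mathbf 1_{S\text{ good}}\operatorname{Var}(f\mid\mathcal F_S)\big)\le C_0m^{C_0}\sum_{\beta\subseteq S}\mathcal G_\beta .$$

Let $p_\alpha(\sigma)$ be the probability that a uniformly random $m$-set $S\supseteq\alpha$ is good. This quantity is determined by $\mathcal F_\alpha$. Averaging over $S$ and summing over $\alpha$, we get

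$$\sum_\alpha\mathrm E\big(p_\alpha\operatorname{Var}(f\mid\mathcal F_\alpha)\big)\le\binom m2C_0m^{C_0}\,\mathcal G.\tag{9}$$

We claim that $p_\alpha\ge3/4$ whenever $\alpha$ contains no heavy color and $h\le k/(8m)$. In that case $S$ contains a heavy color with probability at most $hm/k\le1/8$. If it contains none, then a vertex $v$ has at most $2B+Y_v$ neighbors with colors in $S$, where

$$Y_v=\sum_{c\in S\setminus\alpha}\min\{n_c(v),B\}.$$

The mean of $Y_v$ over the choice of $S$ is at most $m\Delta/k=m-m/r$. Hoeffding's inequality for sampling without replacement [6] gives

$$\Pr\Big(Y_v>m-\frac m{2r}\Big)\le\exp\Big(-\frac m{2r^2B^2}\Big)\le\frac1{8n}.$$

Since $m/(2r)\ge2B+2$, a union bound over $v$ proves the claim.

It follows that the number of pairs with $p_\alpha<3/4$ is at most

$$kh+\frac{k^2}2\,\mathbf 1_{h>k/(8m)}\le5mkh.$$

In (8), use (9) on the event $p_\alpha\ge3/4$, and use $\operatorname{Var}(f\mid\mathcal F_\alpha)\le\mathrm E(f^2\mid\mathcal F_\alpha)$ on its complement. Together with Lemma 7 this gives

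$$\begin{aligned}\operatorname{Var}f&\le\frac{2C_0m^{C_0+2}}s\,\mathcal G+10mr\,\mathrm E(hf^2)\\&\le\frac{2C_0m^{C_0+2}+40mr}s\,\mathcal G+20mrkn\kappa\,2^{-B}\operatorname{Var}f.\end{aligned}$$

Each of $m$, $k$ and $r+1$ is at most $3n$. By the choice of $B$, the last coefficient is at most $20\cdot81\cdot16\cdot2^{-20}<1/2$. Moving that term to the left proves (7), because $1/s=r/k$ and $m=(r\ln3n)^{O(1)}$. ∎

**Proof of Lemma 7:**

Fix a color $c$. Let $\mathcal A$ be the generator that performs, at rate $1$, each legal single-vertex recoloring to or from $c$. Its Dirichlet form at $f$ is $\sum_{\alpha\ni c}\mathcal G_\alpha$. For positive $W,W'$ and real $f,f'$ we have

$$\Big(\frac{f'^2}{W'}-\frac{f^2}W\Big)(W'-W)\le(f'-f)^2.$$

By reversibility, every positive function $W$ therefore satisfies

$$\mathrm E\Big(f^2\,\frac{-\mathcal AW}W\Big)\le\sum_{\alpha\ni c}\mathcal G_\alpha.\tag{10}$$

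Let $y_v=2^{n_c(v)}$. Neighbors of $v$ acquire the color $c$ at total rate at most $\Delta\le rs$. Each neighbor that has color $c$ gives it up at rate at least $s-1\ge s/2$. Hence

$$\mathcal Ay_v\le s\,y_v\big(r-n_c(v)/4\big)\le-sy_v+s\kappa.$$

Take $W=2^B+\sum_vy_v$. If $c$ is heavy, then $\sum_vy_v\ge W/2$. So

$$\frac{-\mathcal AW}W\ge\frac s2\,\mathbf 1_{c\text{ heavy}}-sn\kappa\,2^{-B}.$$

Substitute this into (10) and sum over $c$. Each pair $\alpha$ is counted twice, and the lemma follows. ∎

## 6 Conclusions

With $k\ge\Delta+1$ colors, every graph can be sampled in $O\big(n^{3/2}\frac k{k-\Delta}\log n\big)$ steps of the cooled flip dynamics. The natural goal is the bound $O\big(n\frac k{k-\Delta}\log n\big)$ from a worst-case start, which is the bound of [14] with $11/6$ replaced by $1$. We have not reached it. The extra $\sqrt n$ is essentially the number of stages, and it arises because a spectral gap gives fast convergence only from warm starts. An entropy version of Lemma 5 with comparable constants would remove it.

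For the Glauber dynamics with $k\ge\Delta+2$, Theorem 2 and the lower bound of [12] leave open the exponent of $k/(k-\Delta)$ and the logarithmic factors. We expect the worst-case relaxation time to be of order $nk/(k-\Delta)$.
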